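# A Range for the Amount of Smoothing That Is Honest and Nearly Narrowest at Every Function in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

Nychka (1991) proposed reporting a smoothing spline together with the curves at the two ends of a confidence interval for the smoothing parameter that minimizes average squared error. This article studies how close together these curves can be. The errors are independent and normal with known variance. A range is constructed that is honest, meaning that it holds its level for every regression function, design, and sample size. For splines with quasi-uniform knots, above a minimal sample size, the range is nearly the narrowest possible at each function. With high probability its width is at most a constant times that of any honest competitor, even one designed for the true function. In this comparison the range has error probability $\alpha$ on each side, and the competitor is held to a fixed power of $\alpha/\log n$. A weaker comparison holds for every quadratic penalty and every design. At a fixed level, and under regularity conditions met by periodic cubic splines and nonconstant functions of Sobolev order above $17/4$, both limits are asymptotically most accurate among honest limits. The two optimal limits are not symmetric: in the cubic case their variances are in the ratio $11/6$.

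KEY WORDS: Adaptive confidence sets; Average squared error; Cross-validation; Instance optimality; Smoothing splines.

## 1. INTRODUCTION AND OVERVIEW

Consider observations

$$Y_j=f(t_j)+\varepsilon_j,\qquad 1\le j\le n,\tag{1.1}$$

with independent $N(0,\sigma^2)$ errors. The variance is taken as known until Section 6. Let $\hat f_\lambda$, $0\le\lambda\le\infty$, be a smoothing spline or another quadratically penalized least squares estimate. The best member of this family for the data at hand is $\hat f_0=\hat f_{\hat\lambda_0}$, where $\hat\lambda_0$ is the (smallest) minimizer of

$$\mathrm{ASE}(\lambda)=\frac1n\sum_{j=1}^n[\hat f_\lambda(t_j)-f(t_j)]^2 .$$

Nychka (1991) argued that an analyst should inspect the curves across a confidence interval for $\hat\lambda_0$. He gave two intervals, supported by conjectured asymptotics and by simulation. He also emphasized that the curves matter more than the parameter values. Accordingly, the *width* of a range is defined here as the largest distance between two of its curves. A range is *honest with error* $\epsilon$ if it misses $\hat\lambda_0$ with probability at most $\epsilon$ for every $f$.

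A range is most needed when the smoothness of $f$ is in doubt. The risk may then be flat or have several minima, and expansions about a single optimum do not apply. There is also reason to doubt that an honest range can be informative. Honest confidence balls for $f$ have radius at least of order $n^{-1/4}$ (Li 1989), and honest intervals for $f(t)$ cannot adapt to smoothness (Low 1997).

The main result, Theorem 4.1, is that inference about $\hat f_0$ does adapt, and that it adapts to the individual function. Suppose that the eigenvalues of the penalty grow polynomially, as they do for splines with quasi-uniform knots, and that $n$ exceeds a minimal size. Then one honest range is, at every $f$ and with high probability, no wider than a constant times any honest competitor. The competitor may be designed for that $f$. It is held to a stricter level, which on the scale of normal quantiles amounts to a factor of order $(\log\log n)^{1/2}$. No smoothness, shape, or self-similarity condition is placed on $f$.

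The lower bound comes from giving one data set two explanations. In the first, part of the variation in the data is extra signal, and a rough curve is best. In the second it is noise, and a smooth curve is best. An honest range must contain both curves. Two inequalities for the risk of a penalized smoother show that such a pair of explanations can be found at every $f$.

A second result, Theorem 5.1, removes both the constant and the change of level in regular problems. The best honest lower limit has the variance of the unbiased risk selector, which is the known-variance form of cross-validation. The best honest upper limit has a smaller variance.

Härdle, Hall, and Marron (1988) derived the limit law of cross-validated bandwidths about the ASE minimizer. Hall and Johnstone (1992) gave an information bound for estimating this minimizer and improved on cross-validation at sufficiently smooth functions. Girard (2010) obtained simulation-based intervals from randomized cross-validation. These results are asymptotic and concern smooth functions. Theorem 5.1 shows that an improvement of the Hall–Johnstone type is compatible with honesty on one side only, in the spirit of Donoho (1988).

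Several ingredients are borrowed. Confidence sets for a best candidate by pairwise comparison go back to Gupta (1965). Kim and Ramdas (2025) give locally minimax sets for the smallest of finitely many fixed means. Differences of realized losses are studied by Bellec and Zhang (2021) and by Trippe, Deshpande, and Broderick (2023). Uniform bounds along ordered families of smoothers appear in Kneip (1994) and Bellec and Yang (2020). Function-specific benchmarks were developed for convex functions by Cai and Low (2015) and Cai, Chen, and Zhu (2023). Here the target is random, the candidates form a continuum, and the function is unrestricted.

Section 2 sets up notation and a uniform probability bound. Section 3 constructs the range, and Section 4 compares its width with that of every competitor. Section 5 gives the exact asymptotic results. Section 6 treats unknown variance and lists the limitations. The longer proofs are in the Appendix.

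## 2. DEFINITION AND PROPERTIES OF THE SMOOTHERS

In a suitable orthonormal basis of $\mathbb R^n$ the smoother multiplies $p$ coordinates of the data by $1/(1+\lambda\gamma_i)$, where $0<\gamma_1\le\dots\le\gamma_p<\infty$. Its action on the other coordinates does not depend on $\lambda$. After division by $\sigma$ the $p$ coordinates satisfy

$$y=\theta+z,\qquad z\sim N(0,I_p),$$

with $\theta\in\mathbb R^p$ arbitrary. Competing ranges may be randomized, and so may use the other coordinates.

Products and inequalities of vectors are coordinatewise, and the index is omitted from sums over $1\le i\le p$. The letter $K$ denotes a constant that may change from line to line. Put

$$a(\lambda)=\frac1{1+\lambda\gamma},\qquad c=1-a,\qquad b=ac,\qquad \|h\|_\theta^2=\sum h^2(1+\theta^2).$$

For $\mu_1<\mu_2$,

$$a(\mu_1)-a(\mu_2)=q\,a(\mu_1)c(\mu_2),\qquad q=1-\mu_1/\mu_2.\tag{2.1}$$

Functions of $\lambda$ are also written as functions of $\rho=\log\lambda$, and a prime denotes $d/d\rho$. Thus $a'=-b$ and $b'=b-2bc$.

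The loss, the risk, and the unbiased risk criterion are

$$L(\lambda)=\sum(ay-\theta)^2,\qquad R(\lambda)=\sum(a^2+c^2\theta^2),\qquad U(\lambda)=\sum(c^2y^2+2a).$$

The minimizers of $L$ and of ASE coincide. Let $\lambda_0$ minimize $R$, and let $\Delta(\lambda)=R(\lambda)-R(\lambda_0)$. The distance between two curves and its root mean square are

$$\hat d(\lambda,\mu)=\|\{a(\lambda)-a(\mu)\}y\|,\qquad d(\lambda,\mu)=\|a(\lambda)-a(\mu)\|_\theta .$$

Both increase as their arguments move apart. The width of a set $I$ is $\mathrm{wid}(I)=\sup_{\lambda,\mu\in I}\hat d(\lambda,\mu)$. Multiplying by $\sigma/\sqrt n$ converts it to a root average squared difference of curves.

The size of the family enters through

$$J=2+\lceil\log_2(\gamma_p/\gamma_1)\rceil .$$

Let $\mathcal H$ consist of the scalar multiples of $a(\lambda)c(\mu)c(\nu)$ with $\lambda,\mu,\nu\in[0,\infty]$. By (2.1), $\mathcal H$ contains $b$, all differences $a(\lambda)-a(\mu)$, and the products of these with $c(\nu)$.

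Two standard inequalities are used throughout (Boucheron, Lugosi, and Massart 2013, chaps. 2, 3, and 5). For fixed vectors $\phi,\psi$, with probability at least $1-2e^{-x}$,

$$\Big|\sum\{\phi(z^2-1)+\psi z\}\Big|\le\Big\{2x\sum(2\phi^2+\psi^2)\Big\}^{1/2}+2x\|\phi\|_\infty .\tag{2.2}$$

If $F\ge0$ is an $l$-Lipschitz function of $z$, then with the same probability

$$|F-(EF^2)^{1/2}|\le l(1+\sqrt{2x}).\tag{2.3}$$

**Lemma 2.1.** Each $h\in\mathcal H$ has a companion $h^0$ with $|h^0|\le|h|\le8|h^0|$ such that the following hold for $x\ge3$.

(a) For fixed $\phi,\psi$, with probability at least $1-160J^3e^{-x}$, all $h\in\mathcal H$ satisfy

$$\Big|\sum h\{\phi(z^2-1)+\psi z\}\Big|\le8\Big\{2x\sum(h^0)^2(2\phi^2+\psi^2)\Big\}^{1/2}+16x\|h^0\phi\|_\infty .$$

(b) With probability at least $1-2J^3e^{-x}$, all $h\in\mathcal H$ satisfy $\big|\|h^0y\|-\|h^0\|_\theta\big|\le2\sqrt x\,\|h^0\|_\infty$.

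## 3. CONFIDENCE LIMITS FOR $\hat\lambda_0$ IN FINITE SAMPLES

Fix $0<\alpha<1/2$ and an integer $1\le k\le p$. Let $Z_\alpha=\Phi^{-1}(1-\alpha)$, and set

$$\delta=\frac{\alpha}{3J},\qquad \beta=\alpha-3\delta,\qquad x=\log\frac{700J^3}{\delta},\qquad T(h)=23\sqrt x\,\|hy\|+62x\|h\|_\infty .$$

The construction has two steps. As in Berger and Boos (1994), the first step uses only a small part of the error probability.

The first step discards $\lambda$ if some other curve beats it by a margin that is large relative to the distance between the two curves. Let $I_1$ be the smallest interval containing every $\lambda$ for which

$$U(\lambda)-U(\mu)\le46\sqrt x\,\hat d(\lambda,\mu)+125x\quad\text{for all }\mu.\tag{3.1}$$

If $I_1$ contains $0$ or $\infty$, its endpoints are reported as the limits $\underline\lambda$ and $\bar\lambda$.

Otherwise $I_1$ is an interval $[\rho_1,\rho_2]$ on the log scale, and the second step shortens it. For $j=k,p$ put

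$$S_j(\rho)=\sum_{i\le j}b(y^2-1)-\sum aby^2,\qquad \bar v_j=\max_{I_1}\Big\{\sum_{i\le j}b^2(y^2+1)\Big\}^{1/2},$$

and let $\xi=3(\rho_2-\rho_1)\max_{I_1}T(b)+9x+\delta^{-3/2}$. Note that $S_p=U'/2$. The limits on the log scale are

$$\begin{aligned}\underline\rho&=\min\{\rho\in I_1:S_p(\rho)\ge-Z_\beta\bar v_p-\xi\},\\ \bar\rho&=\max\{\rho\in I_1:S_k(\rho)\le Z_\beta\bar v_k+\xi\}.\end{aligned}\tag{3.2}$$

If a set in (3.2) is empty, take $\underline\rho=\rho_2$ or $\bar\rho=\rho_1$, respectively. The reported range is $\hat I=[\underline\lambda,\bar\lambda]\subseteq I_1$.

**Theorem 3.1.** For every $f$, every set of eigenvalues, and every $k$, each of $\Pr(\hat\lambda_0<\underline\lambda)$ and $\Pr(\hat\lambda_0>\bar\lambda)$ is at most $\alpha-\delta$. In particular, $\hat I$ is honest with error $2\alpha$.

*Proof.* Define

$$W_j(h)=\sum_{i\le j}h(yz-1),\qquad X(h)=\sum h(y^2-Ey^2),\qquad v_j^2=\sum_{i\le j}b(\lambda_0)^2(\theta^2+2).$$

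Let $\mathcal E$ be the event on which the following hold:

- Lemma 2.1(a) for $W_p$, $W_k$, $X$, and $h\mapsto\sum_{i>k}h\theta z$;
- Lemma 2.1(b);
- inequality (2.3) for the two $\tfrac14$-Lipschitz functions $\{\sum_{i\le j}b(\lambda_0)^2(y^2+1)\}^{1/2}$.

Then $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, $|W_j(h)|$ and $|X(h)|$ are at most $T(h)$ for all $h\in\mathcal H$.

Let $h=a(\lambda)-a(\mu)$. The increment of $U-L$ from $\mu$ to $\lambda$ is $-2W_p(h)$, and that of $U-R$ is $-X(hc(\lambda))-X(hc(\mu))$. So on $\mathcal E$, for $F=L$ and for $F=R$,

$$|U(\lambda)-U(\mu)-F(\lambda)+F(\mu)|\le46\sqrt x\,\hat d(\lambda,\mu)+124x.\tag{3.3}$$

Hence $I_1$ contains $\hat\lambda_0$, and it contains every $\lambda$ with $\Delta(\lambda)\le x$, including $\lambda_0$.

Now suppose that $\mathcal E$ holds and the second step is taken. Write $\hat\rho_0=\log\hat\lambda_0$ and $\rho_0=\log\lambda_0$. The derivative

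$$\tfrac12L'(\rho)=S_j(\rho)-W_j(b)+\sum_{i>j}by\theta\tag{3.4}$$

vanishes at $\hat\rho_0$. With $u^2=\sum_{i>k}b\theta^2$, the bound $b\le\frac14$ gives $\sum_{i>k}by\theta\ge u^2-4\sqrt{2x}\,u\ge-8x$. Since $b'=b-2bc$, the values of $W_j(b)$ at $\hat\rho_0$ and $\rho_0$ differ by at most $3(\rho_2-\rho_1)\max_{I_1}T(b)$. Finally, $v_j\le\bar v_j+\sqrt x/2$ and $Z_\beta\le\sqrt{2x}$, so $Z_\beta v_j\le Z_\beta\bar v_j+x$.

It follows that the lower limit can fail on $\mathcal E$ only if $-W_p(b(\lambda_0))>Z_\beta v_p+\delta^{-3/2}$. The upper limit can fail only if $W_k(b(\lambda_0))>Z_\beta v_k+\delta^{-3/2}$.

By Nourdin and Peccati (2009, theorem 3.1), the Kolmogorov distance of a standardized Gaussian polynomial $F$ from $N(0,1)$ is at most the standard deviation of the Malliavin inner product $\langle DF,-DL^{-1}F\rangle$. For $F=W_j(b(\lambda_0))/v_j$ this inner product is $v_j^{-2}\sum_{i\le j}b^2(\theta+2z)(\theta+z)$. Its variance is $v_j^{-4}\sum_{i\le j}b^4(9\theta^2+8)\le v_j^{-2}$. Thus

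$$\sup_u|\Pr\{W_j(b(\lambda_0))\le uv_j\}-\Phi(u)|\le1/v_j.\tag{3.5}$$

Each of the two events above therefore has probability at most $\beta+\delta$, by (3.5) if $v_j\ge1/\delta$ and by Chebyshev's inequality otherwise. Adding $\Pr(\mathcal E^c)$ gives $\beta+2\delta=\alpha-\delta$. ∎

## 4. WIDTH OF THE RANGE AT AN ARBITRARY FUNCTION

The strongest comparison uses one assumption, which concerns the smoother alone.

*Assumption 1.* For some $B\ge1$ and $\tau>1$, $B^{-1}i^\tau\le\gamma_i/\gamma_1\le Bi^\tau$ for $1\le i\le p$.

Smoothing splines with quasi-uniform knots satisfy this assumption, as do thin plate splines with quasi-uniform knots in a regular domain (Utreras 1988). For cubic splines $\tau=4$. Under Assumption 1, $J$ is of order $\log p$.

**Theorem 4.1.** Under Assumption 1 there is a constant $K$, depending only on $B$ and $\tau$, with the following property. Let $p\ge K\log(J/\alpha)$, and let $I^*$ be any range that is honest with error $(\alpha/J)^K$. Then, for every $f$,

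$$\Pr\{\mathrm{wid}(\hat I)\le K\,\mathrm{wid}(I^*)\}\ge1-\alpha .$$

Without Assumption 1 there is still a comparison with any width that the competitor reliably achieves.

**Theorem 4.2.** There is an absolute constant $K$ such that the following holds for all eigenvalues and every $f$. Let $p\ge K\log(J/\alpha)$, and let $I^*$ be honest with error $(\alpha/J)^K$. If $\Pr\{\mathrm{wid}(I^*)>w\}\le(\alpha/J)^K$ at this $f$, then $\Pr\{\mathrm{wid}(\hat I)>Kw\}\le\alpha$ at this $f$.

Both theorems are proved by identifying the attainable width. Define

$$\omega(t)=\max\Big[t,\ \max\{d(\lambda,\lambda_0):\Delta(\lambda)\le t\,d(\lambda,\lambda_0)\}\Big].\tag{4.1}$$

If $\Delta$ grows like $d^2$, then $\omega(t)$ is of order $t$. For splines at fixed $\alpha$, bound (4.2) below then puts the extreme curves within $O\{\sigma(\log\log n/n)^{1/2}\}$ of each other. If instead the risk has two distant, nearly tied minima, then $\omega$ is at least the distance between them.

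**Proposition 4.3.** There is a constant $K_1$ with the following property. Let $t^2\ge K_1\log J$ and $p\ge K_1t^2$, and let $I^*$ be honest with error $e^{-K_1t^2}$. Then for every $\theta$ the event $\{\mathrm{wid}(I^*)\ge\omega(t)/K_1\}$ has probability

(a) at least $1-e^{-t^2/K_1}$ under Assumption 1, where $K_1=K_1(B,\tau)$;

(b) greater than $e^{-K_1t^2}$ in general, where $K_1$ is absolute.

*Proof of Theorems 4.1 and 4.2.* On $\mathcal E$, Lemma 2.1(b) gives $\hat d\le8d+16\sqrt x$. By (3.3), any $\lambda$ satisfying (3.1) therefore has

$$\Delta(\lambda)\le736\sqrt x\,d(\lambda,\lambda_0)+1721x .$$

So either $d(\lambda,\lambda_0)\le\sqrt x$ or $\Delta(\lambda)\le2500\sqrt x\,d(\lambda,\lambda_0)$. Hence on $\mathcal E$, for $t\ge2500\sqrt x$,

$$\max_{\lambda\in I_1}d(\lambda,\lambda_0)\le\omega(t),\qquad \mathrm{wid}(\hat I)\le\mathrm{wid}(I_1)\le17\,\omega(t).\tag{4.2}$$

Apply Proposition 4.3 with $t^2=\max(2500^2,K_1)\,x$. Since $x\le K\log(J/\alpha)$ and $e^{-t^2/K_1}\le\delta$, part (a) gives Theorem 4.1. In Theorem 4.2, part (b) forces $w\ge\omega(t)/K_1$, and (4.2) completes the proof. ∎

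## 5. ASYMPTOTIC ACCURACY OF THE TWO LIMITS

Now fix $\alpha$ and let $n\to\infty$. With $b$ evaluated at $\lambda_0$, put

$$s^2=\sum b^2\theta^2,\qquad v^2=s^2+2\sum b^2,\qquad \kappa=\tfrac12R''(\rho_0).$$

*Assumption 2.* $0<\lambda_0<\infty$, $J\to\infty$, and $J^2/v\to0$. For a fixed $\epsilon>0$, $\Delta(\lambda)\ge\epsilon\,d(\lambda,\lambda_0)^2$ for all $\lambda$.

*Assumption 3.* $\liminf s/v>0$, $k=o(v^2)$, and $\sum_{i>k}b\theta^2=o(v)$.

These assumptions describe the function at which accuracy is assessed. Coverage is still required at all functions. A limit is called *asymptotically honest* if the supremum over $f$ of its error probability is at most $\alpha+o(1)$.

**Theorem 5.1.** (a) Under Assumption 2, for every asymptotically honest lower limit $\rho^*$ and every $u>0$,

$$\limsup\Pr\{\kappa(\hat\rho_0-\rho^*)\le uv\}\le\Phi(u-Z_\alpha)=\lim\Pr\{\kappa(\hat\rho_0-\underline\rho)\le uv\}.$$

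In addition, the minimizer $\hat\rho$ of $U$ satisfies $\kappa(\hat\rho-\hat\rho_0)/v\to N(0,1)$ in distribution.

(b) Under Assumptions 2 and 3, for every asymptotically honest upper limit $\rho^*$ and every $u>0$,

$$\limsup\Pr\{\kappa(\rho^*-\hat\rho_0)\le us\}\le\Phi(u-Z_\alpha)=\lim\Pr\{\kappa(\bar\rho-\hat\rho_0)\le us\}.$$

The asymmetry has a simple source. Weak signal spread over many high frequencies lowers $\hat\lambda_0$, so a lower limit must allow for it and an upper limit need not.

**Proposition 5.2.** Let $\sigma$ be fixed, $p\asymp n$, and $\gamma_i\asymp i^4$ uniformly. Put $f_i=\sigma\theta_i/\sqrt n$. Suppose that $\sum\gamma_i^2f_i^2$ is bounded away from zero and that $\sum\gamma_i^rf_i^2$ is bounded for some $r\in(17/8,3]$. Then Assumptions 2 and 3 hold with $k=\lceil n^{1/9}/\log n\rceil$. If also $\gamma_i/i^4$ has a limit as $i\to\infty$ with $i=o(n)$, then $v^2/s^2\to11/6$.

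The eigenvalue conditions hold for the periodic cubic spline with equally spaced points, which is the smoother in Nychka's simulations. The conditions on $f_i$ then hold for every nonconstant periodic $f$ of Sobolev order $2r>17/4$. The upper bound follows from the Cauchy–Schwarz inequality applied to the aliased Fourier coefficients. The lower bound follows from the convergence of one nonzero coefficient.

In this setting the limiting median length of $\hat I$ on the log scale is $Z_\alpha(s+v)/\kappa$. This is $(1+\sqrt{6/11})/2\approx.87$ times the length of the symmetric interval $\hat\rho\pm Z_\alpha v/\kappa$. By Theorem 5.1(a), an interval that achieves the smaller variance $s^2$ on both sides cannot have an asymptotically honest lower limit.

## 6. UNKNOWN VARIANCE AND DISCUSSION

Some information about $\sigma$ is necessary. The law of $\mathbf Y$ is a mixture of models (1.1) with arbitrarily small variance, and in those models $\hat f_0$ nearly interpolates. A range that is honest over all $(f,\sigma)$ must therefore reach arbitrarily close to interpolation, with probability at least its level.

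Suppose that an interval is available that contains $\sigma^2$ with probability at least $1-\delta$. Report the most extreme limits obtained as the variance runs over this interval. By Theorem 3.1 each limit has error at most $\alpha$.

Theorems 4.1 and 4.2 also persist if the ratio of the endpoints of this interval is at most $1+K'(x/p)^{1/2}$, with constants that depend on $K'$. Indeed, a relative error $\eta$ in the variance changes $U(\lambda)-U(\mu)$, in the true units, by at most

$$2|\eta|\sum|a(\lambda)-a(\mu)|\le2|\eta|\sqrt p\;d(\lambda,\mu)\le2K'\sqrt x\;d(\lambda,\mu).$$

It multiplies the right side of (3.1) by a bounded factor, so (4.2) holds with a larger multiple of $\sqrt x$. A chi-squared variance estimate with at least $p$ degrees of freedom, as from duplicate observations, supplies such an interval.

Several limitations remain. Normality is used throughout. The constants in Section 3 were chosen for short proofs, and they would give very wide ranges at the sample sizes that Nychka simulated. It is not shown whether the factor $J$ can be removed from Theorem 4.1 outside regular problems. The coverage of Nychka's bootstrap interval is not addressed.

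## APPENDIX: PROOFS

### A.1 Proof of Lemma 2.1

The points $2^j/\gamma_p$, $0\le j\le J-2$, divide $[0,\infty]$ into $J$ cells. If $\ell$ is the right endpoint of a bounded cell, then in that cell

$$a(\lambda)=\frac{a(\ell)}{1-(1-\lambda/\ell)c(\ell)} .$$

In the first cell $c(\ell)\le\frac12$, and in the other bounded cells $1-\lambda/\ell\le\frac12$. If $\ell$ is the left endpoint of the last cell, then $a(\ell)\le\frac12$ and $c(\lambda)=c(\ell)/\{1-(1-\ell/\lambda)a(\ell)\}$ in that cell.

Recall that $c(\lambda)=\lambda\gamma a(\lambda)$. So in each cell, $a(\lambda)$ and $c(\lambda)$ are scalar multiples of $a(\ell)/(1-uw)$ and $c(\ell)/(1-uw)$. Here $u\in[0,\frac12]$ is a scalar, and $w\in[0,1]^p$ depends only on the cell. Every $h\in\mathcal H$ can thus be written as

$$h=h^0\prod_{j=1}^3(1-u_jw_j)^{-1}=\sum_{m_1,m_2,m_3\ge0}h^0\prod_{j=1}^3(u_jw_j)^{m_j},$$

where $h^0$ is determined up to a scalar by a triple of cells.

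For each triple and each $m$, apply (2.2) with weights $h^0\prod w_j^{m_j}$ and with $x-3+|m|$ in place of $x$, where $|m|=m_1+m_2+m_3$. The total failure probability is at most $2J^3e^{3-x}(1-e^{-1})^{-3}\le160J^3e^{-x}$. The weights $2^{-|m|}$ sum to 8, and $|m|$ has mean 3 under the normalized weights. Jensen's inequality gives (a). Part (b) is (2.3) applied to each triple. ∎

### A.2 Two inequalities for the risk

For $\mu_1<\mu_2$ write $a_j=a(\mu_j)$, $c_j=c(\mu_j)$, $D=a_1-a_2=qa_1c_2$, $d=\|D\|_\theta$, and $\Delta^*=\max_j\Delta(\mu_j)$. Then

$$R(\mu_2)-R(\mu_1)=\sum D(c_1+c_2)\theta^2-\sum D(a_1+a_2).\tag{A.1}$$

**Lemma A.1.** $\Delta(\lambda)\le3\,d(\lambda,\lambda_0)^2$ for all $\lambda$.

*Proof.* Evaluate $a,b,c$ at $\lambda_0$, and let $\{\mu_1,\mu_2\}=\{\lambda,\lambda_0\}$. Stationarity gives $\sum b(a-c\theta^2)=0$; at an endpoint this holds because $b=0$. Also

$$\Delta(\lambda)=d^2+2\sum\{a(\lambda)-a\}(a-c\theta^2).$$

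If $\lambda>\lambda_0$, then $D=qb+qaD$, so the last sum equals $-q\sum aD(a-c\theta^2)\le\sum qbD\theta^2$. If $\lambda<\lambda_0$, then $D=qb+qcD$, so it equals $q\sum cD(a-c\theta^2)\le\sum qbD$. In both cases $qb\le D$. ∎

**Lemma A.2.** (a) Under Assumption 1, $d^2\le K(1+\Delta^*+\sum D^2\theta^2)$ with $K=K(B,\tau)$.

(b) For any eigenvalues, $d^2\le K\{\Delta^*+\sum D^2(a_1+\theta^2)\}$ with $K$ absolute.

*Proof of (a).* Let $H=q\sum a_1D$, so that $H\ge\sum D^2$. For $0<\eta\le\frac12$ let $H_1=\sum_{a_1<\eta}a_1\theta^2$. Since $qDc_2=D^2/a_1\le q^2a_1$, (A.1) gives

$$H\le\Delta^*+\frac2\eta\sum D^2\theta^2+2q^2H_1.\tag{A.2}$$

If $H_1=0$, the result follows. Otherwise $\mu_1\gamma_p>1$. Put $\mu_3=\mu_1/(1+1/\eta)$. Then $a_3-a_1=a_1c_1/(\eta+a_1)$, so $c_1^2-c_3^2\ge a_1/(8\eta)$ wherever $a_1<\eta$. Because $R(\mu_3)\ge R(\mu_1)-\Delta^*$,

$$\frac{H_1}{8\eta}\le\Delta^*+\sum a_3^2\le\Delta^*+K\eta^{-1/\tau}N,\qquad N=(B\mu_1\gamma_1)^{-1/\tau},$$

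where the last step is an integral comparison.

Now $N<p$, and $2^{-\tau}B^{-2}\le\mu_1\gamma_i\le1$ for $N/2<i\le N$. As $H\ge q^2\sum a_1^2c_1$, it follows that $q^2N\le K(H+1)$. Hence

$$2q^2H_1\le16\eta\Delta^*+K\eta^{1-1/\tau}(H+1),$$

with $K$ free of $\eta$. Choose $\eta$ so that $K\eta^{1-1/\tau}\le\frac12$, and substitute in (A.2).

*Proof of (b).* Put $\Lambda=\sum D^2(a_1+\theta^2)$ and $H_2=\sum a_1D^2/c_2$. At the harmonic mean of $\mu_1$ and $\mu_2$, the vector $c$ equals the harmonic mean of $c_1$ and $c_2$. This lies below their arithmetic mean by at most $D^2/(2c_2)$. The risk of one coordinate, $(1-c)^2+c^2\theta^2$, is a quadratic in $c$ with leading coefficient $1+\theta^2$ and with slope at least $-2a_1$ on $[c_1,c_2]$. Comparing $\frac12\{R(\mu_1)+R(\mu_2)\}$ with the risk at the harmonic mean gives

$$\Delta^*\ge d^2/4-H_2.\tag{A.3}$$

Next, $H_2\le\Lambda/\eta+q^2H_3$, where $H_3=\sum_{c_2<\eta}c_2$ and $0<\eta\le\frac12$. This time put $\mu_3=(1+1/\eta)\mu_2$. Then $c_3-c_2=a_2c_2/(\eta+c_2)$, and as in part (a),

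$$\frac{H_3}{8\eta}\le\Delta^*+\sum(c_3^2-c_2^2)\theta^2 .$$

Where $a_1\ge\frac12$, $q^2c_3^2\le16D^2/\eta^2$. Where $a_1<\frac12$, $q^2(c_3^2-c_2^2)\le2q^2a_1\le8qDc_2$. By (A.1) and the identity $1/c_2=1+a_2/c_2$,

$$q\sum Dc_2\theta^2\le\Delta^*+2\sum D^2/c_2\le\Delta^*+2(d^2+H_2).$$

Together these give

$$H_2\le129\Lambda/\eta+72\eta\Delta^*+128\eta(d^2+H_2).$$

With $\eta=1/1280$ this yields $H_2\le d^2/9+K(\Lambda+\Delta^*)$, and (A.3) completes the proof. ∎

### A.3 Proof of Proposition 4.3

Set $\iota=0$ for part (a) and $\iota=1$ for part (b). Write $\omega=\omega(t)$ and $\Lambda=\sum D^2(\iota a_1+\theta^2)$. By Lemma A.2, $d^2\le K_0(1+\Delta^*+\Lambda)$ for some $K_0\ge2$. Put $\epsilon=1/(2K_0)$ and $r=4K_0t$. The constant $K_1$ is chosen last; in particular $t\ge1$ and $\sqrt p\ge10r$.

*Step 1: Choice of two smoothing parameters.* There are three cases.

(i) If $\omega>r$, let $\{\mu_1,\mu_2\}$ consist of $\lambda_0$ and a maximizer in (4.1). Then $d=\omega$ and $K_0(1+\Delta^*)\le2K_0td\le d^2/2$. So $\Lambda\ge\epsilon d^2$.

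(ii) If $\omega\le r$ and $d(0,\lambda_0)<2r$, let $\mu_1=\lambda_0$ and choose $\mu_2$ with $d=8r$. This is possible because $d(0,\infty)\ge\sqrt p$. Since (A.1) is nonnegative and $\|c_1\|_\theta<2r$,

$$\sum D^2\le\sum D(D+2c_1)\theta^2\le\sum D^2\theta^2+4rd .$$

Hence $\Lambda\ge d^2/4\ge\epsilon d^2$.

(iii) If $\omega\le r$ and $d(0,\lambda_0)\ge2r$, let $\mu_2=\lambda_0$ and choose $\mu_1$ with $d=2r$.

In every case one of the $\mu_j$ is $\lambda_0$, and $d\ge\omega\ge t$. Also $\Delta^*\le96K_0td$, using Lemma A.1 in cases (ii) and (iii). With $\eta=\epsilon/8$, choose $\mu_1<\nu_1<\nu_2<\mu_2$ such that $d(\mu_1,\nu_j)=j\eta d$.

*Step 2: Two explanations of the same data.* Let $M$ be a large constant depending on $K_0$, and put $g=MtD/d$. Then $0<g\le M$ and $\|g\|_\theta=Mt$. With $z$ and $\zeta$ independent standard normal vectors, let $Q$ be the joint law of

$$y=\theta+(1+\iota g)^{1/2}z,\qquad \theta^-=(1-g)\theta,\qquad \theta^+=\theta+2gy+(2g)^{1/2}\zeta .$$

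Let $L^\pm(\lambda)=\sum(ay-\theta^\pm)^2$. For $h=a(\nu)-a(\mu)$,

$$L^\pm(\nu)-L^\pm(\mu)=\sum h\big[\{2-c(\nu)-c(\mu)\}y^2-2y\theta^\pm\big].$$

Its mean is $\Delta(\nu)-\Delta(\mu)+\sum hg\,m^\pm$, where

$$m^-=\iota\{a(\nu)+a(\mu)\}+2\theta^2,\qquad m^+=\iota\{a(\nu)+a(\mu)\}-4(1+\theta^2+\iota g)\le-2(1+\theta^2).$$

The centered part is a sum of boundedly many terms of the form in Lemma 2.1(a), with $|\phi|\le K$ and $|\psi|\le K|\theta|$. For the product $z\zeta$, write it as half the difference of the squares of $(z\pm\zeta)/\sqrt2$. Apply the lemma with a small multiple of $t^2$ in place of $x$. Outside an event of probability $KJ^3e^{-t^2/K}$, the centered part is at most $\{t\,d(\nu,\mu)+t^2\}/10$ in absolute value for all $\nu,\mu$.

By (4.1), $t\,d(\nu,\lambda_0)\le\Delta(\nu)+t\omega$. So for $\mu=\mu_1$ or $\mu_2$ the centered part is at most $\{\Delta(\nu)+3td\}/10$.

For $\nu\ge\nu_1$ and $\mu=\mu_1$, both $-h$ and $D$ are at least $a_1-a(\nu_1)$. Therefore, if $M$ is large,

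$$L^+(\nu)-L^+(\mu_1)\ge(2M\eta^2-96K_0-1)\,td>0 .$$

For $\nu\le\nu_2$ and $\mu=\mu_2$, put $F=a_1-a(\nu_2)$. Then

$$hm^-\ge(D-F)\{\iota(a_1-F)+\theta^2\}\ge D(\iota a_1+\theta^2)-2F(1+\theta^2).$$

In cases (i) and (ii) this gives $\sum hg\,m^-\ge(Mt/d)(\Lambda-4\eta d^2)\ge M\epsilon td/2$. So $L^-(\nu)>L^-(\mu_2)$ for large $M$. In case (iii), $\sum hg\,m^-\ge0$ and $\Delta(\mu_2)=0$. Moreover $d(\nu,\lambda_0)>d/2\ge\omega$, so $\Delta(\nu)>td/2$. Thus $L^-(\nu)-L^-(\mu_2)\ge.9\Delta(\nu)-.3td>0$.

Every minimizer of $L^+$ therefore lies below $\nu_1$, and every minimizer of $L^-$ lies above $\nu_2$. A set containing a minimizer of each has width at least $\hat d(\nu_1,\nu_2)$. Since $d(\nu_1,\nu_2)\ge\eta d$, (2.3) shows that this width is at least $\eta\omega/2$ outside an event of probability $Ke^{-t^2/K}$.

*Step 3: An honest range contains both minimizers.* Let $Q_0$ be the law in Step 2 with $\iota$ replaced by $0$ in the definition of $y$, and put $G=2g$. Under $Q_0$, coordinatewise,

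$$\theta^+\sim N\big((1+G)\theta,\ G(1+G)\big),\qquad y\mid\theta^+\sim N\Big(\frac{\theta^+}{1+G},\frac1{1+G}\Big).$$

Let $P^\pm$ give $\theta^\pm$ its $Q_0$ distribution and let $y\mid\theta^\pm\sim N(\theta^\pm,I)$. By honesty, $I^*$ misses the minimizer of $L^\pm$ with $P^\pm$-probability at most $e^{-K_1t^2}$.

Under the law in the numerator, the log-likelihood ratios are

$$\log\frac{dQ_0}{dP^-}=\sum\big(\tfrac12g^2\theta^2+g\theta z\big),\qquad \log\frac{dQ}{dQ_0}=\tfrac12\sum\{\iota gz^2-\log(1+\iota g)\},$$

$$\log\frac{dQ_0}{dP^+}=\tfrac12\sum\Big\{\log(1+G)-Gy^2+\frac{G(\theta^+)^2}{1+G}\Big\}.$$

Each has mean at most $2\|g\|_\theta^2=2M^2t^2$. Each centered part consists of at most two sums of the form (2.2), with $|\phi|\le Kg$ and $|\psi|\le Kg|\theta|$. So there is a constant $K_2$ such that, for all events $E$ and all $u\ge t^2$,

$$Q_0(E)\le e^{K_2u}P^\pm(E)+4e^{-u},\qquad Q(E)\le e^{K_2t^2}Q_0(E)+2e^{-t^2}.\tag{A.4}$$

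Taking $u=(K_2+1)t^2$ gives $Q(E)\le e^{Kt^2}P^\pm(E)+6e^{-t^2}$. Combining this with Step 2, for $K_1$ large,

$$Q\{\mathrm{wid}(I^*)\ge\eta\omega/2\}\ge1-KJ^3e^{-t^2/K}\ge1-e^{-t^2/K_1}\ge\tfrac12 .$$

Under $Q_0$ the data have their true distribution. If $\iota=0$, then $Q=Q_0$, which proves (a). If $\iota=1$, the second inequality in (A.4) proves (b). ∎

### A.4 Proof of Theorem 5.1

*Local expansions.* Assumption 2 and Lemma A.1 give $\kappa\asymp v^2$. Since $\frac12R'=\sum b(c\theta^2-a)$ vanishes at $\rho_0$,

$$\kappa=\sum(3b^2\theta^2+b^2-2a^2b).$$

As $\kappa\ge0$, it follows that $\sum bc\theta^2=\sum ab=\sum(a^2b+b^2)=O(v^2)$. Products of powers of $a$ and $c$ have derivatives bounded by constant multiples of themselves. Hence $R''$ and $R'''$ are $O(v^2)$ on $|\rho-\rho_0|\le1$.

Note that $x\to\infty$ and $x=o(v)$. By (2.1), $d(\lambda,\lambda_0)\ge(1-e^{-|\rho-\rho_0|})\|b\|_\theta$, and Assumption 2 gives $\omega(t)=O(t)$. So (4.2) and (3.3) show that on $\mathcal E$

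$$\{|\rho-\rho_0|\le\sqrt x/(Kv)\}\subseteq I_1\subseteq\mathcal N=\{|\rho-\rho_0|\le K\sqrt x/v\}.$$

Let $F$ be $\frac12L'$, $S_p$, or, under Assumption 3, $S_k$. Then $EF=\frac12R'+o(v)$ on $\mathcal N$, and $F(\rho_0)=O_p(v)$. The derivative of $F-EF$ has variance $O(v^2)$ on $\mathcal N$. By integration, the oscillation of $F-EF$ there is $O_p(\sqrt x)$. The Taylor remainder of $R'$ is $O(x)$. Thus, uniformly on $\mathcal N$,

$$F(\rho)=F(\rho_0)+\kappa(\rho-\rho_0)+o_p(v).\tag{A.5}$$

Further, $\beta\to\alpha$, $\bar v_j=v_j+o_p(v)$, and $\xi=O_p(x+J^{3/2})=o_p(v)$. Under Assumption 3, $v_k=s+o(v)$ and $\sum_{i>k}by\theta=o_p(v)$. Equations (3.2), (3.4), and (A.5) now give

$$\kappa(\hat\rho_0-\hat\rho)=W_p(b)+o_p(v),\qquad \kappa(\hat\rho_0-\underline\rho)=Z_\alpha v+W_p(b)+o_p(v),$$

and, under Assumption 3,

$$\kappa(\bar\rho-\hat\rho_0)=Z_\alpha s-W_k(b)+o_p(v).$$

The stated limits follow from (3.5).

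*Bound for lower limits.* Fix $u_1>u$ and put $g=u_1b/v$, which tends to zero uniformly. Let $\Pi$ be the law under which the coordinates of $\theta^*$ are independent,

$$\theta^*\sim N\Big(\theta+\frac{g\theta}{1-2g},\ \frac{2g}{1-2g}\Big),\qquad y\mid\theta^*\sim N(\theta^*,I).$$

With $z=y-\theta$, the posterior is represented by $\theta^*=\theta+g(\theta+2z)+(2g)^{1/2}\zeta$. Let $Q$ have the same posterior but $y\sim N(\theta,I)$. Then

$$\log(d\Pi/dQ)=u_1W_p(b)/v-u_1^2/2+o(1),$$

so by (3.5) the two laws are mutually contiguous.

Let $\hat\rho_0^*$ minimize the loss for $\theta^*$. By (3.3) it lies in $I_1$ with $\Pi$-probability at least $1-\delta$. It therefore lies in $\mathcal N$ with $Q$-probability tending to one.

Replacing $\theta$ by $\theta^*$ adds $\sum b(\rho)y(\theta^*-\theta)$ to $\frac12L'$. Under $Q$ this sum has mean $u_1v$ and variance $O(v)$ at $\rho_0$. Its derivative has mean absolute value $O(v)$ on $\mathcal N$. So the sum equals $u_1v+o_p(v)$ uniformly on $\mathcal N$. By (A.5),

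$$\kappa(\hat\rho_0^*-\hat\rho_0)=-u_1v+o_p(v)$$

under $Q$, and hence also under $\Pi$.

On the event $E=\{\kappa(\hat\rho_0-\rho^*)\le uv\}$, the limit $\rho^*$ thus exceeds $\hat\rho_0^*$, apart from a set of vanishing probability. Honesty gives $\Pi(E)\le\alpha+o(1)$. The Neyman–Pearson lemma gives $Q(E)\le\Phi(u_1-Z_\alpha)+o(1)$. Let $u_1\downarrow u$.

*Bound for upper limits.* Use the fixed alternative $\theta^*=\theta-u_1b\theta/s$, for which $\|\theta^*-\theta\|=u_1$. The sum added to $\frac12L'$ has mean $-u_1s$ and bounded variance at $\rho_0$, and its derivative is bounded as before. So $\kappa(\hat\rho_0^*-\hat\rho_0)=u_1s+o_p(v)$, and the same testing argument applies. ∎

### A.5 Proof of Proposition 5.2

Write $N=n^{1/9}$, $\lambda=un^{-4/9}$, and $\Gamma=\sigma^{-2}\sum\gamma_i^2f_i^2\asymp1$. Let $R_B=\sum c^2\theta^2$ and $R_V=\sum a^2$. Since $c\le(\lambda\gamma)^{r-2}$, the sum $\sum\gamma_i^2f_i^2c_i$ tends to zero uniformly for bounded $u$. Hence, for such $u$,

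$$R_B\sim Nu^2\Gamma,\qquad \frac{d^2R_B}{d\lambda^2}=2\sum\gamma^2a^3(a-2c)\theta^2\sim2n\Gamma .$$

Also $R_V$ is convex in $\lambda$, and $R_V\asymp Nu^{-1/4}$ for fixed $u$ and large $n$, with constants free of $u$.

Because $R_B$ and $R_V$ are monotone, the set where $R\le2R(\lambda_0)$ lies in a fixed compact interval of positive $u$. On this interval, strong convexity gives $\Delta\ge N(\rho-\rho_0)^2/K$. The bound $\|b\|_\theta^2\le R\le KN$ gives $d(\lambda,\lambda_0)^2\le KN(\rho-\rho_0)^2$ there. Off the interval, $d(\lambda,\lambda_0)^2\le R(\lambda)+R(\lambda_0)\le3\Delta(\lambda)$.

At $\lambda_0$, $s^2\sim\sum bc\theta^2\sim R_B\asymp N$, and $v^2\asymp N$. Since $J\asymp\log n$, Assumption 2 holds. Assumption 3 holds because $k=o(N)$ and

$$\sum_{i>k}b\theta^2\le Kn\lambda_0\gamma_k^{1-r}=O(N^5k^{4-4r})=o(N^{1/2})$$

when $r>17/8$.

Finally, stationarity gives $s^2\sim\sum ab$. By dominated convergence,

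$$\frac{\sum b^2}{\sum ab}\to\frac{\int_0^\infty w^8(1+w^4)^{-4}\,dw}{\int_0^\infty w^4(1+w^4)^{-3}\,dw}=\frac5{12}.$$

Therefore $v^2/s^2\to11/6$. ∎
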